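# The price of unequal speeds in planar multirobot path-aware optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots moves in a square, reads an unknown Lipschitz function continuously along its paths, and must make sure that it has passed within $\varepsilon$ of every global maximizer. We compare its time with that of a clairvoyant team, which has the same speeds and starting points, knows the function, and only has to collect the evidence. The controller is told the maximum value and a Lipschitz bound with a factor-two margin. We prove that the best worst-case ratio of the two times is $\Theta(k)$ for teams with $k$ distinct speeds, with or without randomization. The ratio is constant for any number of equally fast robots, and also for arbitrary speeds when all robots start together. Over teams of at most $p$ robots, the best deterministic ratio is between order $\log p/\log\log p$ and order $\log p$. Without the maximum value the lower bounds remain valid, and ratio $O(\log(2/\varepsilon))$ is achievable.

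Keywords: Multirobot systems, Lipschitz optimization, heterogeneous teams, competitive analysis, lower bounds

## 1. Introduction

In multirobot path-aware global optimization (MR-PAO), a central controller steers mobile robots towards all maximizers of a function that can be measured only where a robot is. Sântejudean et al. (n.d.) introduced the problem together with the VSOO algorithm. They proved its convergence and derived rates for constant functions and for radially decreasing peaks. Their robots have identical dynamics, but they suggest assigning exploration to the faster members of a mixed team, and they propose adapting the robots' roles online.

We ask how far any such improvement can go. Mixed teams raise an allocation problem: a slow robot can only work near its starting point, while a fast robot should go where the slow ones will be overwhelmed. The controller learns where that is only after the slow robots have tried. We show that this delay can recur once for every speed in the team, whatever rule assigns the robots. If the maximum value is known, nothing worse is forced.

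### Literature review

Path-aware optimization with one robot is studied by Sântejudean and Buşoniu (2022), with convergence rates in Sântejudean et al. (2025). When travel is free, the number of samples needed to certify an approximate maximum of a given function is known up to constants, under a Lipschitz margin (Bachoc et al., 2021; Zhao, 2026). These results rest on the ball-covering test of Evtushenko (1971), of which we use a variant. A known maximum value and Lipschitz constant are also inputs of the swarm method of Ghassemi et al. (2022).

In collective tree exploration (Fraigniaud et al., 2006), robots start together at the root of an unknown tree. The best deterministic competitive ratio is $\Omega(\log p/\log\log p)$ (Dynia et al., 2007) and $O(\log^2p)$ (Cosson and Massoulié, 2026). Our problem has a constant ratio when the robots start together.

The closest lower bounds come from scheduling. Logarithmic losses are known for jobs of unknown size on machines of different speeds (Shmoys et al., 1995), and for online assignment to restricted sets of machines (Azar et al., 1995). Our adversary borrows their idea of keeping ever fewer jobs in play. Here, however, robots can share a job and can relocate, and the jobs must be hidden in one Lipschitz function. We know of no earlier competitive bounds for MR-PAO with unequal speeds.

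### Proposed method and contribution

Let the team have $k$ distinct speeds, ratio $\kappa$ between the largest and smallest speed, and $m\le p$ distinct starting points. All results are for a square, continuous sensing, and a known Lipschitz bound with a factor-two margin.

- Given the maximum value, a deterministic strategy has ratio $O(\min\{k,\log2\kappa,\log2m,\log(2/\varepsilon)\})$ (Theorem 1).
- Without the maximum value, ratio $O(\log(2/\varepsilon))$ is achievable (Theorem 2).
- Every deterministic strategy has ratio $\Omega(k)$ on instances with $p,\kappa,1/\varepsilon\le(2k)^{O(k)}$, even given the maximum value (Theorem 3).
- With larger teams, the bound $\Omega(k)$ also holds for randomized strategies (Theorem 4).

The strategy of Theorem 1 is called Layered Network Search (LNS). It uses three known devices: even splitting of robots among subtrees (Fraigniaud et al., 2006), patching of planar networks along cell boundaries (Karp, 1977; Redmond and Yukich, 1994), and the stream ordering of Strahler (1957). The main step is to show that the work left by slow robots, *including the travel needed to reach it*, stays within the clairvoyant workload of the faster robots. We count robot time only, and make no claim of computational efficiency or small constants.

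Section 2 states the problem and Section 3 describes LNS. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem statement and preliminaries

The search space is $X=[0,1]^2$. Robot $q\in\{1,\dots,p\}$ starts at $x^q$ and has maximum speed $v_q>0$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Assumption 1. ***Motion and sensing:*** *Robots are points that may follow any paths in $X$ within their speed limits. At time $t$, the controller knows $f$ on the set $S_t$ of all points visited so far.*

A deterministic strategy assigns trajectories to each continuous function causally: changing the function outside $S_t$ does not change the trajectories up to time $t$. A randomized strategy is a random choice of a deterministic one, made after $f$ is fixed.

Assumption 2. ***Lipschitz margin:*** *The function $f$ is $(M/2)$-Lipschitz. The controller knows $M$ and the accuracy $\varepsilon\in(0,1]$.*

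A strategy is *informed* if it is also given $f^*=\max f$. Define
$$\rho(x)=\max\{\varepsilon,\ (f^*-f(x))/M\},$$
and say that a sample $s$ *covers* $x$ if $\|x-s\|\le\rho(s)$. Since $\rho$ is $\frac12$-Lipschitz,
$$\|x-s\|\le\tfrac23\rho(x)\ \Longrightarrow\ s\text{ covers }x\ \Longrightarrow\ \tfrac23\rho(x)\le\rho(s)\le2\rho(x).\tag{1}$$

The search is *complete* when $S_t$ covers $X$. Let $T^*$ be the infimum of the completion times over all trajectories of the team, chosen with knowledge of $f$. A strategy has *ratio* $R$ if its expected completion time is at most $RT^*$ for every admissible $f$.

Remark 1. *Completeness is exactly the guarantee that no maximizer has been missed. Consider the functions with maximum $f^*$ and Lipschitz constant below $M$ that agree with $f$ on $S_t$. If $s$ covers a maximizer $x$ of such a function, then $\|x-s\|\le\varepsilon$, since otherwise the value at $x$ would be below $f^*$. Conversely, if $x$ is uncovered, then $\max\{f,\ f^*-M'\|\cdot-x\|\}$ is such a function for $M'<M$ close to $M$. Its maximizer $x$ is farther than $\varepsilon$ from $S_t$.*

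## 3. LNS algorithm

LNS consists of independent *trials*, each with a guess $T$ of $T^*$. Within a trial, write $r_q=vT$ for the reach of a robot $q$ of speed $v=v_q$.

The root *cell* is $X$, and every cell has $16\times16$ equal children. Cells are half-open, so that those of each size partition $X$. A cell $u$ has side $\ell(u)$, center $c(u)$ and closure $\bar u$.

### 3.1. Jobs, homes and layers

**Survey.** Robot $q$ visits a maximal $r_q$-separated subset of $X\cap\mathbb B(x^q,5r_q)$ containing $x^q$. This set has at most 121 points, so the survey takes time $CT$. Let $G$ be the union of these sets, and let $U$ be the set of points not covered by $G$.

**Jobs.** Take the maximal cells $u$ with $\operatorname{dist}(c(u),G)\ge4\ell(u)$. Those meeting $U$ are the initial *jobs*. Points of $U$ are farther than $\varepsilon$ from $G$, so the jobs contain $U$ and have sides above $\varepsilon/80$.

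A robot *processes* a job $u$ by sampling its center. If $\rho(c(u))\ge\ell(u)$, the job is covered and is deleted. Otherwise it is replaced by all its children. Jobs change in no other way. A cell is *live* if it contains a job. When no job remains, the search is complete.

The cells that arise from a job $u$ by repeated processing, including $u$, form its finite *hidden tree*. The *load* $w(u)$ is the sum of their sides, and is unknown to the controller. A depth-first walk *clears* $u$, starting and ending at any given point of $\bar u$, within distance $Cw(u)$.

**Homes.** Let $\ell_q$ be the smallest cell side that is at least $10r_q$, or $1$ if there is none. Thus $\ell_q\le160r_q$. If $r_q>2\varepsilon/3$, the *homes* of $q$ are the cells of side $\ell_q$ that meet the open ball of radius $5r_q$ about $x^q$. There are at most four. The other robots have no home.

A cell $u$ containing a home has $\operatorname{dist}(c(u),G)<4\ell(u)$. Hence no home lies inside a job.

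**Layers.** Layer 1 consists of the homes $H$ such that the homes contained in $H$ are nested. Remove them and repeat to obtain layers $2,3,\dots$. A home contained in another never belongs to a later layer.

Each layer splits into *chains* $H_1\subset\dots\subset H_h$ whose largest members are disjoint. The *spine* of a chain consists of all cells $u$ with $H_1\subseteq u\subseteq H_h$.

### 3.2. Networks and the solo routine

Fix a square grid whose mesh is a cell side below $\varepsilon/80$. Let $Q$ be a cell that is not strictly inside a job. A *network* of $Q$ is a connected subgraph of the grid in $\bar Q$ that contains $\partial Q$ and meets the closure of every job in $Q$. Its *cost* is its length in the interior of $Q$. Let $\Lambda(Q)$ be the least cost, and put
$$\Phi(Q)=\Lambda(Q)+\sum_{\text{jobs }u\subseteq Q}w(u).$$

A robot working alone in $Q$ repeats the following round.

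1. Take a cheapest network, and a spanning tree of it rooted at a corner of $Q$.
2. Select the subtree below a deepest vertex whose subtree has length at least $5\ell(Q)$. If there is no such vertex, select the whole tree.
3. Walk around the selected subtree, clearing every job of $Q$ whose closure is met.

Vertex degrees are at most four, so the selected subtree has length at most $24\ell(Q)$. One execution of this routine, which may be interrupted at any moment, is an *episode*.

### 3.3. Overall LNS method

A robot *enters* a cell when it calls Visit on it. Simultaneous decisions are made one at a time, and entry counts are reset at each shift. The constant $C_0$ is fixed in Section 4.

Algorithm 1 One trial of LNS

```
perform the survey; form the jobs, homes and layers
for each layer, in increasing order, and each shift t = 1,...,4:
    every robot whose t-th home H is in this layer goes to c(H)
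    these robots run Visit(H) at full speed for time C0*T
all robots return to their starting points

Visit(u):
    go to c(u); if u is a job, process it
    if u is off the spine and no other robot has entered u:
        run the solo routine in u until u is not live
            or another robot enters u; return to c(u)
    while u is live:
        if u has live children off the spine:
            let u' be one of them entered by the fewest robots
        else let u' be the child on the spine
        Visit(u'); return to c(u)
```

Let $\sigma\ge1$ bound the number of layers for every $T$. A trial lasts at most $C'\sigma T$ for an absolute constant $C'$. LNS runs the trial with $T=2^i$ during $[C'\sigma2^i,C'\sigma2^{i+1}]$, for every $i\in\mathbb Z$.

## 4. Competitive analysis

Theorem 1. ***Upper bound for informed teams:*** *Under Assumptions 1–2, the informed deterministic strategy LNS has ratio at most*
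$$C\min\{k,\ \log2\kappa,\ \log2m,\ \log(2/\varepsilon)\}.$$

It suffices to bound the number of layers and to show that every trial with $T>T^*$ completes the search.

### 4.1. Number of layers

Lemma 1. *The number of layers is at most*
$$\min\{k,\ 2+\log_{16}\kappa,\ 1+\log_{16}(1/\varepsilon),\ 1+\log_{4/3}(15m)\}.$$

Proof. Each layer removes all remaining homes of the smallest side. Counting the possible sides gives the first three bounds.

For a starting point $y$, let $\mathcal F_y$ consist of the cells $u$ that meet the open ball of radius $\ell(u)/2$ about $y$. This family is closed under taking parents, has at most four cells of each size, and contains the homes of all robots starting at $y$. Let $\nu_y(H)\le4$ be the largest number of equally sized cells of $\mathcal F_y$ inside $H$.

Suppose that $H$ contains disjoint cells $H',H''$ with $\nu_y(H'),\nu_y(H'')\ge t\ge1$. Take $t$ equally sized cells of $\mathcal F_y$ in each, and say that those in $H'$ are at least as large as those in $H''$. A chosen cell in $H''$ has an ancestor of the larger size, possibly itself, which lies in $H$ but outside $H'$. Hence $\nu_y(H)\ge t+1$.

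It follows that $P(H)=\sum_y(2^{\nu_y(H)}-1)$ satisfies $P(H')+P(H'')\le\frac32P(H)$. Every home has $1\le P(H)\le15m$. A home of layer greater than $i$ contains two disjoint homes of layers at least $i$. By induction, homes of layer at least $i$ have $P\ge(4/3)^{i-1}$. □

### 4.2. The clairvoyant workload

Fix $T>T^*$ and paths $\Gamma_q$, starting at $x^q$ and of length at most $r_q$, that together cover $X$.

Lemma 2. *If $x\in U$ is covered by $\Gamma_q$, then $\|x-x^q\|<5r_q$, $\operatorname{dist}(x,G)\le r_q$, and $\rho(x)<\frac32r_q$.*

Proof. Since $\Gamma_q$ covers $x$, we have $\|x-x^q\|\le\rho(x^q)+\frac32r_q$. Suppose that $\|x-x^q\|\ge5r_q$. Take the point at distance $5r_q$ from $x^q$ towards $x$, and a survey point $s$ of $q$ within $r_q$ of it. Then
$$\|x-s\|\le\|x-x^q\|-4r_q\le\rho(x^q)-\tfrac52r_q\le\rho(s),$$
contrary to $x\in U$. The second claim follows from the choice of survey points, and the third from (1). □

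A *leaf* is a leaf of the hidden tree of an initial job. A *post* is a pair $\alpha=(q,H)$ in which $H$ is a home of $q$. Its layer is that of $H$.

Lemma 3. *The load of an initial job is at most twice the total side of its leaves. Each leaf can be assigned to a post whose home contains the leaf's initial job, so that for every post $\alpha=(q,H)$:*

*(a) the assigned leaves have total side at most $Cr_q$;*

*(b) some connected grid subgraph $F_\alpha\subseteq\bar H$ of length at most $Cr_q$ contains $\partial H$ and a corner of every assigned leaf.*

Proof. The children of a cell $u$ have total side $16\ell(u)$. By induction, $w(u)+\ell(u)$ is at most twice the total side of the leaves below $u$.

We next show that every leaf $e$ contains a point $x_e\in U$ with
$$\ell(e)/2\le\rho(x_e)\le120\,\ell(e).\tag{2}$$
Suppose that an initial job $u$ contains a point covered by $G$. That point is at least $3.29\,\ell(u)$ from $G$, so $\rho\ge1.64\,\ell(u)$ there by (1). Thus $\rho(c(u))\ge\ell(u)$, and $u$ is its own only leaf. Every other initial job lies entirely in $U$. In both cases, each leaf $e$ contains a point $x_e\in U$.

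The lower bound in (2) follows from $\rho(c(e))\ge\ell(e)$. If $e$ is an initial job, maximality gives $\operatorname{dist}(x_e,G)<80\,\ell(e)$, and (1) gives the upper bound. Otherwise, the upper bound holds because $\rho<16\,\ell(e)$ at the center of the parent of $e$.

Choose $q$ such that $\Gamma_q$ covers $x_e$. By Lemma 2, $q$ has a home $H$ containing $x_e$. Also $\operatorname{dist}(x_e,G)\le r_q$, so the initial job containing $e$ has side below $r_q$ and lies in $H$. Assign $e$ to $(q,H)$.

For (a), parametrize $\Gamma_q$ by a 1-Lipschitz map $\gamma$ on $[0,r_q]$, extended constantly to $[0,2r_q]$. Choose $t_e\le r_q$ such that $\gamma(t_e)$ covers $x_e$, and set $I_e=[t_e,t_e+\ell(e)/3]$. Lemma 2 and (2) give $I_e\subseteq[0,2r_q]$. For $t\in I_e$, (1) and (2) give
$$\ell(e)/6\le\rho(\gamma(t))\le241\,\ell(e),\qquad e\subseteq\mathbb B(\gamma(t),242\,\ell(e)).$$
Leaves are disjoint, so a comparison of areas shows that each $t$ belongs to at most $C$ intervals $I_e$. Integrating over $t$ proves (a).

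For (b), order the assigned leaves by $t_e$, and join one corner of each to the next by a shortest grid path. The total length is at most $C(r_q+\sum_e\ell(e))$. Then add $\partial H$ and one segment joining it to this path. □

For a post $\alpha=(q,H)$ and a cell $Q$, define
$$\omega_\alpha(Q)=\operatorname{length}(F_\alpha\cap\operatorname{int}Q)+2\sum_{\substack{e\subseteq Q\\ e\text{ assigned to }\alpha}}\ell(e).$$
Lemma 3 gives $\omega_\alpha(Q)\le Cr_q$. Moreover, $\omega_\alpha(Q)=0$ if $Q$ and $H$ are disjoint.

### 4.3. Progress of the robots

Lemma 4. *An episode in $Q$ in which the robot travels distance $d$ decreases $\Phi(Q)$ by at least $cd-C\ell(Q)$.*

Proof. Write $\ell=\ell(Q)$. Suppose that $t$ rounds are completed and that the processed cells have total side $y$. Then $d\le C((t+1)\ell+y)$, and the total load falls by $y$.

After a completed round that leaves some job, delete the selected subtree from the spanning tree, keeping its root, and restore $\partial Q$. This gives a network whose cost is smaller by at least $5\ell-4\ell$.

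During an unfinished round, at most one job is partly cleared. To obtain a network, add the boundaries of the children of the cells on the current depth-first path. The sides along this path decrease geometrically, so this costs at most $C\ell$.

Hence $\Phi(Q)$ falls by at least $(t-1)\ell+y-C\ell$. □

Now consider a chain whose largest home $H$ is still live when its layer ends. Let $H'$ be the largest home of the chain that is then not live, with $H'=\emptyset$ if there is none. Let $A$ be the set of posts whose homes belong to the chain and are larger than $H'$, and put
$$r_A=\sum_{(q,\cdot)\in A}r_q\ \ge\ \ell(H)/160.$$
Let $\Phi'$ denote $\Phi(H)$ computed with the jobs inside $H'$ ignored.

Lemma 5. *During the layer, $\Phi'$ decreases by at least $(cC_0-C)r_A$, where $c$ and $C$ do not depend on $C_0$.*

Proof. A robot working for a post in $A$ never enters $H'$. Indeed, it descends the spine only when all other children have ceased to be live. If it entered $H'$, all jobs of its home would lie in $H'$, and its home would not be live at the end of the layer.

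These robots never finish, so they travel a total distance $C_0r_A$ over the four shifts. No other robot changes the jobs in $H\setminus H'$.

*Counting entries.* Fix a shift, and let $N(u)$ count the robots working for $A$ that enter $u$. A robot enters each cell at most once, and leaves only when the cell is not live. Summing over the robots of this shift,
$$\sum_{u\text{ on the spine}}N(u)\ell(u)\le2\sum_q\ell_q.$$

List the entered off-spine children of a cell $u$ as $u_1,u_2,\dots$, with those that stay live longest first. When the last robot entered $u_i$, the children $u_1,\dots,u_i$ were live and each held at least $N(u_i)-1$ other robots. Thus $N(u_i)-1\le(N(u)-1)/i$. Since $\sum_{i\le256}1/i<8$,
$$\sum_i(N(u_i)-1)\ell(u_i)\le\tfrac12(N(u)-1)\ell(u).$$
Iterating, the sum of $(N(u)-1)\ell(u)$ over all entered off-spine cells is at most $2\sum_q\ell_q$.

Children are entered only from spine cells and from cells with $N(u)\ge2$. For the latter, $N(u)\le2(N(u)-1)$. Therefore, summing also over the shifts,
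$$\sum_{u\text{ entered}}N(u)\ell(u)\le Cr_A.\tag{3}$$

*Changes outside episodes.* By (3), the distance traveled outside episodes is at most $Cr_A$. Processing a job $u$ in the first line of Visit raises $\Phi'$ by at most $C\ell(u)$, since the boundaries of its children can be added to a network. These increases also total at most $Cr_A$.

*Changes during episodes.* During an episode in $u$, nobody else changes the jobs in $u$, so episodes may be accounted for one at a time. Take a cheapest network for $\Phi'$. Its part in $\bar u$, together with $\partial u$, is a network of $u$, and so costs at least the old $\Lambda(u)$. Replace that part by a cheapest network of $u$ after the episode.

This shows that $\Phi'$ falls by at least the decrease of $\Phi(u)$ minus $4\ell(u)$. Each entered cell hosts at most one episode per shift, so Lemma 4 and (3) finish the proof. □

### 4.4. Proof of Theorem 1

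Let $\Omega_i(Q)$ be the sum of $\omega_\alpha(Q)$ over the posts of layers greater than $i$. We prove the following invariant by induction. After layer $i$, every live home $H$ that is maximal among the homes of layers at most $i$ satisfies
$$\Phi(H)+4\ell(H)\le\Omega_i(H).\tag{4}$$

There is nothing to prove for $i=0$. If $H$ belongs to a layer before $i$, it is disjoint from all homes of layer $i$, and neither side of (4) changes. So let $H$ be the largest home of a chain of layer $i$, with $H'$, $A$ and $\Phi'$ as in Lemma 5.

We bound $\Phi'$ at the start of the layer. Let $A^+$ consist of $A$ and the later posts whose homes contain $H$. Let $\mathcal H$ consist of the maximal homes of earlier layers that lie in $H\setminus H'$ and are live. By induction,
$$\Phi(Q)+4\ell(Q)\le\sum_{\alpha\in A^+}\omega_\alpha(Q)\qquad(Q\in\mathcal H).\tag{5}$$
Every job in $H\setminus H'$ outside these homes is an unprocessed initial job, and all its leaves are assigned to posts in $A^+$.

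Take the union of $\partial H$ and the graphs $F_\alpha\cap\bar H$ for $\alpha\in A^+$. Each component coming from a later post reaches $\partial H$. Join the boundaries of consecutive homes of $A$ by segments of total length at most $2\ell(H)$. The resulting graph is connected.

By (5), this graph meets $\bar Q$ for every $Q\in\mathcal H$, and hence meets $\partial Q$. Replace its part in each $\operatorname{int}Q$ by a cheapest network of $Q$, including $\partial Q$. The graph stays connected and now meets the closure of every job in $H\setminus H'$. Adding the loads, and using Lemma 3 and (5),
$$
\begin{aligned}
\Phi'&\le2\ell(H)+\sum_{\alpha\in A^+}\Big(\omega_\alpha(H)-\sum_{Q\in\mathcal H}\omega_\alpha(Q)\Big)+\sum_{Q\in\mathcal H}\big(\Phi(Q)+4\ell(Q)\big)\\
&\le2\ell(H)+\sum_{\alpha\in A^+}\omega_\alpha(H)\ \le\ \Omega_i(H)+Cr_A.
\end{aligned}
$$

At the end of the layer, $\Phi'=\Phi(H)$. Lemma 5 therefore gives (4), once $C_0$ is a large enough absolute constant.

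After the last layer, the right side of (4) is zero, so no home is live. Every initial job lies in a home by Lemma 3. Hence no job remains, and the trial completes the search. □

Remark 2. *Suppose that $p$ robots of speed $v$ start together, and let $T_1^*$ be the clairvoyant time of one of them. Cutting its path into $p$ equal pieces gives $T^*\le\sqrt2/v+T_1^*/p$. So LNS finishes in time $O(1/v+T_1^*/p)$ on every admissible function. For VSOO, a factor $1/p$ was proved for constant functions.*

### 4.5. Unknown maximum value

Theorem 2. ***Upper bound without $f^*$:*** *Under Assumptions 1–2, some deterministic strategy that is not given $f^*$ has ratio at most $C\log(2/\varepsilon)$ for every team.*

Proof. We again run trials for all $T=2^i$. Each begins with the survey, which does not use $f^*$. Put $d_j=2^{1-j}$, and perform rounds $j=1,2,\dots$ up to the first one with $d_j\le\varepsilon$.

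In round $j$, partition $X$ into squares of side $d_j/2$. For a hypothetical maximum value $h$, let $\mathcal C_h$ be the family of squares containing a point that is farther than $d_j$ from all samples and would be uncovered if $f^*=h$. These finite families are nested and known to the controller. The team visits the centers of the largest family that it can visit by round trips of duration $C_1T$, and waits if there is none.

Let $T>T^*$. We claim that after round $j$, every uncovered point is within $d_j$ of a sample. This holds for $j=0$.

Let $x$ be a point that places a square in $\mathcal C_{f^*}$. By induction and (1), $\rho(x)<3d_j$. So a path $\Gamma_q$ covering $x$ passes within $6d_j$ of it, and Lemma 2 gives $r_q>d_j$. At most $Cr_q/d_j$ squares lie this close to $\Gamma_q$, and robot $q$ can visit their centers within distance $Cr_q$.

For a large enough constant $C_1$, the chosen family therefore contains $\mathcal C_{f^*}$, which proves the claim. Once $d_j\le\varepsilon$, no uncovered point is left. □

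## 5. Lower bounds

Theorem 3. ***Deterministic lower bound:*** *For every $k\ge1$ there are a team with $k+1$ distinct speeds and numbers $M,\varepsilon,f^*$, with $p,\kappa,1/\varepsilon\le(2k)^{Ck}$, such that the following holds. For every deterministic informed strategy, some $(M/2)$-Lipschitz function with maximum $f^*$ has $T^*\le C$, yet every maximizer is at distance at least $2\varepsilon$ from all points visited up to time $k$.*

Theorem 4. ***Randomized lower bound:*** *For every $k\ge1$ there are a team with $k+1$ distinct speeds and $\kappa\le(2k)^{Ck}$, and numbers $M,\varepsilon,f^*$, such that the following holds. For every randomized informed strategy, some $(M/2)$-Lipschitz function with maximum $f^*$ has $T^*\le C$, yet with probability at least $1/2$ some maximizer is at distance at least $2\varepsilon$ from all points visited up to time $k$.*

### 5.1. The team and the functions

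Put $M=2$, $g=4k$, $a=16k^2$ and $\lambda=ga$. Let $z$ be a positive integer, equal to $1$ for Theorem 3.

**Regions.** Cut $X$ into $z^2$ equal squares, called slots. The concentric square of each slot, smaller by the factor $g$, is a *region of height $k$*, also called a *root*. Cut each region of height $j>1$ into $a^2$ slots, and shrink each by the factor $g$ to get the regions of height $j-1$. Regions of height $j$ have side $L_j=\lambda^{j-k}/(gz)$. Those of height 1 are *sites*, and $D$ is their union.

**Robots.** Each region of height $j$ has one robot of speed $L_j$, starting at its center. Up to time $k$, this robot stays in the interior of its slot.

Put $\delta_1=L_1/144$, and take a set $Y$ of $O(\delta_1^{-2})$ grid points that comes within $\delta_1/12$ of every point of $X$. Place a robot of speed $L_1/(2k)$ at each point of $Y$ farther than $L_1$ from $D$. These robots cannot reach $D$ by time $k$.

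Thus, up to time $k$, a site can be visited only by the robots of the regions containing it.

**Tiles.** The function is built in $k$ stages, separately in each root. In stage 1, every site is *active* and is cut into $144^2$ closed *tiles* of generation 1 and side $\delta_1$.

An *option* for stage $j<k$ selects some active sites to remain active. It selects at most one in each region of height $j+1$, and selects one in at least a fraction $1-j/(4k)$ of those regions. In each selected site, it *raises* exactly half of the generation-$j$ tiles.

The *plateau* of a raised tile is its concentric square of half the side. Each plateau is cut into $(4\lambda)^2$ tiles of the next generation, of side $\delta_{j+1}=\delta_j/(8\lambda)$. A site active in stage $j$ therefore has $n_j$ tiles of generation $j$, where
$$n_j\delta_j=144L_j.\tag{6}$$

In stage $k$ the root has one active site, and an option raises one of its generation-$k$ tiles. Options always exist, and their number is at most some $F$ depending only on $k$.

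Given options for all stages and roots, define
$$f(x)=-\operatorname{dist}(x,D)+\sum_{j=1}^k\ \sum_{\substack{u\text{ raised, of}\\ \text{generation }j}}\min\{\operatorname{dist}(x,\mathbb R^2\setminus u),\ \delta_j/4\}.$$
Each bump is added on a square where the preceding sum is constant, so $f$ is 1-Lipschitz. Its maximum $f^*=\sum_j\delta_j/4$ does not depend on the options. It is attained exactly on the plateaus of the raised generation-$k$ tiles.

Set $\varepsilon=\delta_k/8$. We have $\kappa=2k\lambda^{k-1}$. For $z=1$, both $p$ and $1/\varepsilon$ are at most $(2k)^{Ck}$.

Lemma 6. *Every choice of options gives $T^*\le C$.*

Proof. If a site is last active in stage $j$, assign it to the robot of the height-$j$ region containing it. Each robot receives at most one site.

That robot visits the $O(1)$ points of $Y$ within $L_1$ of the site. For each $i<j$, it also sweeps every raised generation-$i$ tile of the site, passing within $\delta_{i+1}/12$ of all its points. These sweeps are inserted as detours into those of the preceding generation. By (6), generation $i$ costs at most
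$$Cn_i\delta_i^2/\delta_{i+1}\le CL_{i+1}.$$
The whole path has length at most $CL_j$ and takes time $C$. Together with the starting positions, these paths include all of $Y$.

For $x\in X$, let $i\le k-1$ be the largest generation of a raised tile containing $x$, with $i=0$ if there is none. Then $\rho(x)\ge\delta_{i+1}/8$, and some sample lies within $\delta_{i+1}/12$ of $x$. By (1), $x$ is covered. □

### 5.2. Delaying the team at every stage

Stage $j$ is played during the time interval $[j-1,j]$.

Lemma 7. *Fix a root and its options for the stages before $j$. Whatever the robots do, some option for stage $j$ raises only tiles that are not touched during $[j-1,j]$.*

Proof. A path of length at most $\delta_j$ meets at most nine tiles of generation $j$. So in one stage, a robot of height $i$ touches at most $18L_i/\delta_j$ of them.

At any one site, the robots of heights at most $j$ therefore touch at most $36L_j/\delta_j=n_j/4$ tiles. Across the root, the robots of greater height touch at most
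$$\frac{18}{\delta_j}\sum_{i>j}a^{2(k-i)}L_i\ \le\ a^{2(k-j)}\,\frac{18L_j}{\delta_j}\sum_{s\ge1}\Big(\frac ga\Big)^s\ \le\ \frac{a^{2(k-j)}}{4k}\cdot\frac{n_j}{4}$$
tiles.

The root has $a^{2(k-j)}$ regions of height $j$. Hence at most a fraction $1/(4k)$ of them contain an active site with more than half its tiles touched. At least a fraction $1-j/(4k)$ therefore contain an active site with at least half its tiles untouched.

If $j<k$, at least the same fraction of the regions of height $j+1$ contain such a site, which gives the required option. If $j=k$, the fraction is positive, so the single active site has an untouched tile. □

Proof of Theorem 3. For $j=1,\dots,k$, run the strategy until time $j$ on the function built from the earlier stages. Then choose an option by Lemma 7.

By induction, the newly raised tiles were also untouched before time $j-1$, because they lie in tiles raised in the preceding stage. Adding their bumps therefore does not change the run up to time $j$.

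The last raised tile is untouched at time $k$. Its plateau is at distance $\delta_k/4=2\varepsilon$ from its boundary. Lemma 6 completes the proof. □

Proof of Theorem 4. Choose $z$ with $z^2\ge F^k$. Draw the options uniformly, stage by stage and independently in different roots. By averaging over this finite family of functions, it suffices to prove the probability bound for each deterministic strategy.

We simulate the run while exposing the options only as needed. Initially every root is *kept*. When a root is discarded, all its options are exposed.

During stage $j$, suppose that a robot touches a generation-$j$ tile in a kept root. We go through the remaining options that raise this tile, asking of each whether it is the one drawn. A positive answer discards the root, and a negative answer eliminates the option. The unexposed bumps vanish on everything visited, so the simulation reproduces the true run.

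By Lemma 7, every root kept at time $j$ still has an option that was never asked about. In each such root, ask further questions until it is discarded or exactly one option remains. Expose that option.

Given the whole history, a question in a root with $t$ remaining options is answered positively with probability $1/t$. The answers can thus be generated by independent coins, one for each root and each value of $t$. Conditionally on the earlier stages, the kept roots survive stage $j$ independently, each with probability at least $1/F$.

Some root is therefore kept to the end with probability at least
$$1-(1-F^{-k})^{z^2}\ge\tfrac12.$$
Its last raised tile is untouched at time $k$, and its plateau consists of global maximizers. □

Corollary 1. ***Optimal ratios:*** *Under Assumptions 1–2:*

*(a) Over teams with at most $k$ distinct speeds and all accuracies, the best ratio of informed strategies is $\Theta(k)$, with or without randomization.*

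*(b) Suppose that only one of $p$, $m$, $\kappa$, $1/\varepsilon$ is restricted, to be at most $Z$. As $Z\to\infty$, the best ratio of informed deterministic strategies is $\Omega(\log Z/\log\log Z)$ and $O(\log Z)$. For the restriction on $1/\varepsilon$, the same bounds hold without knowledge of $f^*$.*

Proof. A complete search has a sample within $\varepsilon$ of every maximizer. So Theorems 3 and 4 give the lower bounds, with $k$ of order $\log Z/\log\log Z$ in (b). For a single speed, every ratio is at least 1. Theorems 1 and 2 give the upper bounds. □

Remark 3. *Withholding $M$ or $f^*$, or sampling only at discrete times, merely restricts the strategy. The plan in Lemma 6 needs only finitely many samples, so it remains available for every sufficiently small sampling period. The lower bounds therefore apply to VSOO on these teams, under any fixed or adaptive division into exploration and exploitation robots.*

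## 6. Conclusion

For planar MR-PAO with continuous sensing, a Lipschitz margin and a known maximum value, we showed that (i) the optimal overhead over a clairvoyant team is linear in the number of distinct speeds, (ii) randomization does not change this order, and (iii) equal speeds or a common starting point each make the overhead constant, whatever the team size.

Three questions remain open. The bounds in terms of team size and speed ratio differ by a $\log\log$ factor. We have not shown that ratio $O(k)$ is possible without $f^*$. Finally, the proof of Theorem 1 reconnects networks along square boundaries, so three dimensions would require a different argument.

## References

Azar, Y., Naor, J., Rom, R., 1995. The competitiveness of on-line assignments. Journal of Algorithms 18 (2), 221–237.

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

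Cosson, R., Massoulié, L., 2026. Polylogarithmic collective tree exploration. arXiv:2609.26789.

Dynia, M., Łopuszański, J., Schindelhauer, C., 2007. Why robots need maps. In: Structural Information and Communication Complexity (SIROCCO). Springer.

Evtushenko, Y. G., 1971. Numerical methods for finding global extrema (case of a non-uniform mesh). USSR Computational Mathematics and Mathematical Physics 11 (6), 38–54.

Fraigniaud, P., Gąsieniec, L., Kowalski, D. R., Pelc, A., 2006. Collective tree exploration. Networks 48 (3), 166–177.

Ghassemi, P., Balazon, M., Chowdhury, S., 2022. A penalized batch-Bayesian approach to informative path planning for decentralized swarm robotic search. Autonomous Robots 46 (6), 725–747.

Karp, R. M., 1977. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. Mathematics of Operations Research 2 (3), 209–224.

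Redmond, C., Yukich, J. E., 1994. Limit theorems and rates of convergence for Euclidean functionals. Annals of Applied Probability 4 (4), 1057–1073.

Sântejudean, T., Buşoniu, L., 2022. Online learning control for path-aware global optimization with nonlinear mobile robots. Control Engineering Practice 126, 105228.

Sântejudean, T., Ceapă, M., Herzal, R., Pop, E., Varma, V. S., Morărescu, I.-C., Buşoniu, L., n.d. Multirobot path-aware global optimization.

Sântejudean, T., Ungur, Ş., Herzal, R., Morărescu, I.-C., Varma, V. S., Buşoniu, L., 2025. Globally convergent path-aware optimization with mobile robots. Nonlinear Analysis: Hybrid Systems 55, 101546.

Shmoys, D. B., Wein, J., Williamson, D. P., 1995. Scheduling parallel machines on-line. SIAM Journal on Computing 24 (6), 1313–1331.

Strahler, A. N., 1957. Quantitative analysis of watershed geomorphology. Transactions, American Geophysical Union 38 (6), 913–920.

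Zhao, R., 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
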